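\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\htau}{\widehat{\tau}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Minimax Optimal Stackelberg Batch Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch reinforcement learning is possible without global coverage or Bellman closedness if a policy class $\Pi$ is paired with a realizable value class $\Q$ and a class $\Omega$ of importance weights. Existing regret bounds charge all three classes in their leading term. We show that this is unnecessary and determine what each class costs. We propose a leader-follower game whose follower minimizes a penalized doubly robust score. Its regret against any comparator is governed by the variance of that comparator's score and by the complexity of $\Pi$. The classes $\Q$ and $\Omega$ enter only at order $1/n$, and imperfect coverage enters through a squared Hellinger distance. The bound tolerates approximate realizability and extends to classes of finite pseudo-dimension. When the comparator's density ratio lies in $\Omega$, values lie in $[0,1]$ and weights lie in $[0,C]$, we prove that the minimax regret of selecting a policy from $\Pi$ is
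\[
\min\Bigg\{1,\ \sqrt{\frac{C\min\{\ln|\Pi|,\ln|\Omega|\}}{(1-\gamma)n}}+\frac{C\ln(|\Pi||\Q||\Omega|)}{(1-\gamma)n}\Bigg\}
\]
up to absolute constants.
\end{abstract}

\section{Introduction}

Batch reinforcement learning (RL) asks for a good policy when the only information about the environment is a log of past transitions. This is the usual situation in medicine and in other fields where experiments are expensive or unsafe. Classical guarantees need the log to cover every candidate policy, and they need the value class to be closed under Bellman updates \citep{chen19}. Pessimism removes the first requirement. Testing the Bellman equation against importance weights removes the second.

Methods that combine the two ideas use a policy class $\Pi$, a value class $\Q$ and a weight class $\Omega$. \citet{zhouqu23} formulate such a method as a Stackelberg game. Their main theorem (Theorem 5.3 there) bounds the regret against any comparator by approximation terms plus a statistical term of order $\{(D_{\Q}+D_\Pi)/n\}^{1/3}$, where $D_{\Q}$ and $D_\Pi$ are pseudo-dimensions. Root-$n$ rates are also known \citep{zanette22,zhu23}. The sharpest general bound that we know is due to \citet{zhu23}. For values in $[0,1]$, weights in $[0,C]$ and a comparator $\pi$ whose density ratio lies in $\Omega$, it reads
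\begin{equation}\label{eq:old}
(1-\gamma)\{J(\pi)-J(\hpi)\}\lesssim \sup_{\tau\in\Omega}\|\tau\|_{L_2(\mu)}\sqrt{\frac{\ln(|\Pi||\Q||\Omega|/\delta)}{n}}+\frac{C\ln(|\Pi||\Q||\Omega|/\delta)}{n}.
\end{equation}
The exponent of $n$ is optimal, but the bound treats the three classes alike. The policies are often simple rules, while $\Q$ must hold the value function of every one of them and may be far larger. If $\ln|\Q|$ grows like $\sqrt n$, then \eqref{eq:old} gives only $n^{-1/4}$, even for a choice between two policies. This leads to the question:

\begin{quote}
\textit{Without global coverage or Bellman closedness, how much must a learner pay for each of the three classes?}
\end{quote}

We answer it with three contributions. First, we give a new leader-follower game and a regret bound that holds for every comparator, covered or not. The leading term is $\sigma\sqrt{\ln(|\Pi|/\delta)/n}$, where $\sigma^2$ is the comparator's semiparametric efficiency bound if its ratio lies in $\Omega$. The classes $\Q$ and $\Omega$ appear only at order $1/n$, and the error in approximating the ratio enters as a squared Hellinger distance. In the example above the regret is $O(n^{-1/2})$.

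Second, we show that a screening step replaces $\ln|\Pi|$ in the leading term by $\ln|\Omega|$. So only the smaller of the two matters at first order.

Third, we prove matching lower bounds. They determine the minimax regret up to absolute constants, jointly in the sample size, the horizon, the weight bound and the three class sizes. In particular, each class must be paid for at order $1/n$ even when the other two have at most two elements.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:method} defines the game, Section~\ref{sec:main} states the results, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related Works}\label{sec:rel}

Pessimistic policy search under Bellman closedness was developed by \citet{xie21} and \citet{cheng22}. Weight classes replace closedness in \citet{jiang20}, \citet{zanette22}, \citet{zhu23}, \citet{zhou23} and \citet{zhouqu23}. Value realizability and a bounded density ratio are not enough by themselves \citep{foster22,jia24}. When only the optimal value function is modeled, \citet{liu26} and \citet{xi26} find further obstacles, even under closedness. Tabular lower bounds for single-policy coverage are due to \citet{rashid21}; they do not separate the roles of the three classes.

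Doubly robust scores and sample splitting make nuisance errors second order in policy learning \citep{athey21,liao22} and in off-policy evaluation \citep{kallus22,uehara21}. Those results assume rates for the nuisance estimators or derive them from closedness-type conditions, and they need coverage of every policy considered. Closest to our approach, \citet{vdl26} show for one target policy that realizability suffices to estimate the ratio and then the value function, and they combine the two in a doubly robust estimator. In our problem $\Omega$ may be useless for all policies but one, and the learner does not know which.

Several of our devices are borrowed. Test functions built from pairs of candidates appear in \citet{xiejiang21} and \citet{liu25}, and for densities in \citet{baraud17}. Quadratic offsets follow \citet{liang15}, and variance penalties follow \citet{maurer09} and \citet{jin22}. Lemma~\ref{lem:energy} starts from a discrete Picone identity, in the spirit of the relative entropy method of \citet{michel05}. It extends the on-policy stability argument of \citet{tsitsiklis97} and the total variance bound of \citet{azar13}. Two of our hard families adapt the hidden-subset construction of \citet{foster22}.

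\section{Preliminaries}\label{sec:pre}

Consider a discounted Markov decision process (MDP) $(\mathcal S,\mathcal A,P,\gamma,r,s^0)$ with $r\ge0$. For a policy $\pi$, write $g(s,\pi)=\E_{a\sim\pi(\cdot|s)}g(s,a)$. Let $q^\pi$ be its action-value function, $\mathcal B^\pi$ its Bellman operator, $d_\pi$ its normalized discounted visitation, and $J(\pi)=q^\pi(s^0,\pi)$ its return. Regret is measured by
\[
\Gap(\pi,\hpi)=(1-\gamma)\{J(\pi)-J(\hpi)\}.
\]
The data are $n\ge6$ independent tuples $(s,a,r,s')$, with $(s,a)$ drawn from an unknown $\mu$ and $s'\sim P(\cdot|s,a)$. We write $\E$ and $\|\cdot\|$ for the mean and $L_2$ norm under this law, and $\E_{d_\pi}$ when $(s,a)\sim d_\pi$ instead. For any other distribution $M$ of tuples we write $M[\cdot]$ and $\|\cdot\|_M$. Functions without arguments are evaluated at $(s,a)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, except in asymptotic remarks.

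Define
\[
\nabla^\pi g=g(s,a)-\gamma g(s',\pi),\qquad \Delta^\pi_q=r-\nabla^\pi q,\qquad \Delta^\pi=\Delta^\pi_{q^\pi}.
\]
The Bellman equation and the flow equation say that, for bounded $g$,
\begin{equation}\label{eq:basic}
\E[\Delta^\pi\mid s,a]=0,\qquad \E_{d_\pi}[\nabla^\pi g]=(1-\gamma)g(s^0,\pi).
\end{equation}

\begin{assump}[Boundedness]\label{as:b}
Every $q\in\Q$ and every $q^\pi$ with $\pi\in\Pi$ takes values in $[0,1]$. Every $\tau\in\Omega$ takes values in $[0,C]$, where $C\ge1$.
\end{assump}

Thus values are measured in units of $V_{\max}$, and $r\le1$.

\begin{assump}[Realizability]\label{as:r}
For each $\pi\in\Pi$ there is $\bar q^\pi\in\Q$ with
\[
\E_{d_\pi}|\bar q^\pi-\mathcal B^\pi\bar q^\pi|\le\varepsilon,\qquad \sup_{\tau\in\Omega}\E\big[\tau|\bar q^\pi-\mathcal B^\pi\bar q^\pi|\big]\le\varepsilon .
\]
\end{assump}

If $q^\pi\in\Q$ for all $\pi$, we take $\bar q^\pi=q^\pi$ and $\varepsilon=0$. \citet{zhouqu23} bound the mean squared residual by $\varepsilon_{\Q}$ under the visitations of all policies in $\Pi$. If this also holds under $\mu$, for instance because $\mu$ is such a visitation, then Assumption~\ref{as:r} holds with $\varepsilon=\max\{1,\sup_{\tau}\|\tau\|\}\sqrt{\varepsilon_{\Q}}$.

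Two quantities describe how well a weight $\tau$ serves a comparator $\pi$. Let $d_\pi=\tau_\pi\mu+d_\pi^\perp$ be the Lebesgue decomposition, and set
\[
\sigma(\pi,\tau)=\|\tau\Delta^\pi\|,\qquad
h^2(\pi,\tau)=\underbrace{d_\pi^\perp(\mathcal S\times\mathcal A)}_{\text{off-support mass}}+\underbrace{\E\big[(\sqrt\tau-\sqrt{\tau_\pi})^2\big]}_{\text{on-support bias}} .
\]
The second is the squared Hellinger distance between $\tau\mu$ and $d_\pi$. If $d_\pi=\tau\mu$, we write $\sigma_\pi=\sigma(\pi,\tau)$. Then $\sigma_\pi^2$ is the efficiency bound for estimating $(1-\gamma)J(\pi)$ \citep{kallus22}.

\section{Doubly Robust Stackelberg Policy Learning}\label{sec:method}

In this section the three classes are finite. The follower works with the doubly robust score
\[
V_M(\pi,q,\tau)=(1-\gamma)q(s^0,\pi)+M[\tau\Delta^\pi_q].
\]
At $q=q^\pi$, its empirical version is unbiased for $(1-\gamma)J(\pi)$ whatever $\tau$ is. If $\tau$ is fitted on separate data, one concentration inequality per policy therefore makes the follower's minimum over $q$ pessimistic. The difficulty is to keep this minimum from being too low at a good comparator. We do so by testing both equations in \eqref{eq:basic} against functions built from $\Q$ and $\Omega$.

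For $q\in\Q$ let $u_q=1+3q-q^2\in[1,3]$. The class $\G$ consists of the functions
\[
z,\quad u_qz,\quad u_qz^2,\quad (3-2q)z^2,\qquad\text{where}\quad z=\frac{\tilde q-q}{u_q}\quad\text{or}\quad z=\frac{\tilde\tau-\tau}{\tilde\tau+\tau},
\]
for $q,\tilde q\in\Q$ and $\tau,\tilde\tau\in\Omega$, with $0/0=0$. They are bounded by $3$ in absolute value, and $|\G|\le4|\Q|(|\Q|+|\Omega|^2)$. Put
\[
\Lambda(x,v)=\max_{|t|\le1}(tx-t^2v),\qquad F^\pi_{M,\tau}(g)=M[\tau\nabla^\pi g]-(1-\gamma)g(s^0,\pi).
\]
The \emph{Bellman defect} and the \emph{flow defect} are
\begin{align*}
\B_M(\pi,q)&=\max_{\tau\in\Omega,\,g\in\G}\Lambda\big(M[\tau g\Delta^\pi_q],\ M[\tau(g\Delta^\pi_q)^2]\big),\\
\F_M(\pi,\tau)&=\max_{g\in\G}\Lambda\big(F^\pi_{M,\tau}(g),\ M[\tau(\nabla^\pi g)^2]\big).
\end{align*}
Both are nonnegative. We drop the subscript $M$ for the population law. Throughout, $\lambda=1000$; constants have not been optimized.

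\begin{alg}[Doubly robust Stackelberg game]\label{alg:main}
Split the data into two folds of size $m=\lfloor n/2\rfloor$, with empirical measures $M_1$ and $M_2$. For each $\pi$, choose $\htau_\pi\in\argmin_{\tau\in\Omega}\F_{M_1}(\pi,\tau)$. With $\beta=2\sqrt{\ln(4|\Pi|/\delta)/m}$, solve
\begin{align*}
\text{Leader:}\quad&\hpi\in\argmax_{\pi\in\Pi}\ \underline V(\pi),\\
\text{Follower:}\quad&\underline V(\pi)=\min_{q\in\Q}\Big\{V_{M_2}(\pi,q,\htau_\pi)-\beta\|\htau_\pi\Delta^\pi_q\|_{M_2}+\lambda\B_{M_2}(\pi,q)\Big\}.
\end{align*}
\end{alg}

The tuning does not depend on $C$, $\varepsilon$, $|\Q|$ or $|\Omega|$.

When $\Pi$ is larger than $\Omega$, we first keep one policy per weight. Let $y_{\pi,\tilde\pi}(s,\cdot)\in[-1,1]$ be the density of $(\tilde\pi-\pi)(\cdot|s)$ with respect to $(\tilde\pi+\pi)(\cdot|s)$, so that $y_{\tilde\pi,\pi}=-y_{\pi,\tilde\pi}$. Write
\begin{equation}\label{eq:logs}
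\ell=\ln(4|\Pi|/\delta),\qquad L=\ln(4|\Pi||\Q||\Omega|/\delta),\qquad\kappa=CL/n .
\end{equation}

\begin{alg}[Screening]\label{alg:screen}
Let $M_0$ be the empirical measure of a third of the data, and let $c_0$ be a large absolute constant. For each $\tau\in\Omega$, let
\begin{gather*}
\Pi_\tau=\Big\{\pi\in\Pi:\ \F_{M_0}(\pi,\tau)\le c_0\kappa,\ \ \max_{\tilde\pi\in\Pi}M_0[\tau y_{\pi,\tilde\pi}]\le c_0\kappa\Big\},\\
\pi_\tau\in\argmax_{\pi\in\Pi_\tau}\ \min_{q\in\Q}\big\{V_{M_0}(\pi,q,\tau)+\lambda\B_{M_0}(\pi,q)\big\},
\end{gather*}
with $\pi_\tau\in\Pi$ arbitrary if $\Pi_\tau$ is empty. Run Algorithm~\ref{alg:main} at level $\delta/2$ on the remaining data, with policy class $\{\pi_\tau:\tau\in\Omega\}$.
\end{alg}

\section{Main Results}\label{sec:main}

\subsection{Regret Analysis}

The first theorem assumes no coverage, no closedness, and no realizability of density ratios.

\begin{thm}[Regret against every comparator]\label{thm:main}
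Let the classes be finite and let Assumptions~\ref{as:b} and~\ref{as:r} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $\pi\in\Pi$,
\begin{equation}\label{eq:main}
\Gap(\pi,\hpi)\lesssim\inf_{\tau\in\Omega}\Big\{\sigma(\pi,\tau)\sqrt{\frac{\ell}{n}}+h^2(\pi,\tau)\Big\}+\frac{CL}{n}+\varepsilon .
\end{equation}
If $d_\pi=\tau\mu$ for some $\tau\in\Omega$, the infimum is at most $\sigma_\pi\sqrt{\ell/n}$, and $\sigma_\pi^2\le6C(1-\gamma)$.
\end{thm}

Since $\sigma(\pi,\tau)\le2\|\tau\|$, this implies \eqref{eq:old}. It removes $\Q$ and $\Omega$ from the leading term, and that term involves the variance of the comparator only. The same bound holds for the infinite classes considered by \citet{zhouqu23}, under the usual measurability conventions.

\begin{thm}[Infinite classes]\label{thm:pdim}
Let Assumptions~\ref{as:b} and~\ref{as:r} hold and let $\mathcal A$ be finite. Suppose that $\Pi$, $\Q$ and $\Omega$, viewed as classes of functions of $(s,a)$, have pseudo-dimensions at most $D_\Pi,D_{\Q},D_\Omega$, each at least one. Run Algorithm~\ref{alg:main} on the empirical nets of Appendix~\ref{app:pdim}. With probability at least $1-\delta$, \eqref{eq:main} holds for all $\pi\in\Pi$ with
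\[
\ell=D_\Pi\ln(n|\mathcal A|)+\ln(4/\delta),\qquad L=(D_\Pi+D_{\Q}+D_\Omega)\ln(n|\mathcal A|)+\ln(4/\delta).
\]
\end{thm}

The statistical term $\{(D_{\Q}+D_\Pi)/n\}^{1/3}$ of \citet{zhouqu23} thus becomes $\sqrt{D_\Pi/n}+(D_\Pi+D_{\Q}+D_\Omega)/n$, up to logarithms and scale factors. The approximation terms of the two results differ in two respects.

First, their statement minimizes over all distributions $\rho$ with $\|\rho/\mu\|$ bounded, and does not tie $\rho/\mu$ to $\Omega$. Some tie is necessary for any learner, by \citet{foster22} or by Theorem~\ref{thm:minimax}(b) below. We therefore compare with their bound for $\rho/\mu\in\Omega$.

Second, their off-support term is weighted by differences of value functions. It can be smaller than $h^2$ when $\Q$ extrapolates well. This benefit can be kept. Let $U(\pi)\le(1-\gamma)J(\pi)$ be any other simultaneously valid lower bounds, such as those of \citet{zanette22}, and let the leader of Algorithm~\ref{alg:main} maximize $\max\{\underline V,U\}$. By \eqref{eq:valid} and \eqref{eq:tight} in the Appendix, \eqref{eq:main} remains true, and in addition $\Gap(\pi,\hpi)\le(1-\gamma)J(\pi)-U(\pi)+O(\kappa+\varepsilon)$.

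Under exact realizability, the policy class can also be moved to the $1/n$ term, in exchange for the weight class.

\begin{thm}[Best-effort regret after screening]\label{thm:screen}
Let the classes be finite, let Assumption~\ref{as:b} hold, and let $q^\pi\in\Q$ for all $\pi\in\Pi$. Fix $\pi^*\in\Pi$ with $d_{\pi^*}=\tau\mu$ for some $\tau\in\Omega$. With probability at least $1-\delta$, Algorithm~\ref{alg:screen} satisfies
\[
\Gap(\pi^*,\hpi)\lesssim\sigma_{\pi^*}\sqrt{\frac{\ln(4|\Omega|/\delta)}{n}}+\frac{C\ln(4|\Pi||\Q||\Omega|/\delta)}{n}.
\]
\end{thm}

The reason is that the policies compatible with one weight are close to each other. Their scores have nearly the same noise, so they can be ranked with error $O(\kappa)$.

\subsection{Minimax Optimality}

Fix $\gamma$, $C$ and integers $k_\Pi,k_{\Q},k_\Omega$. An \emph{instance} consists of an MDP, a distribution $\mu$, classes of sizes at most $2^{k_\Pi},2^{k_{\Q}},2^{k_\Omega}$, and a comparator $\pi^*$, which together satisfy the hypotheses of Theorem~\ref{thm:screen}. A \emph{learner} sees $\gamma$, $C$, $s^0$, the classes and the data. It returns a member of $\Pi$, possibly at random. Let $\mathfrak R_n$ be the infimum of the numbers $\epsilon$ for which some learner achieves $J(\pi^*)-J(\hpi)\le\epsilon$ with probability at least $0.9$ on every instance.

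\begin{thm}[Minimax regret]\label{thm:minimax}
Let $\gamma\in[1/2,1)$ and $C\ge6$.

(a) For all $n$ and all $k_\Pi,k_{\Q},k_\Omega\ge4$,
\[
\mathfrak R_n\asymp\min\Bigg\{1,\ \sqrt{\frac{C\min\{k_\Pi,k_\Omega\}}{(1-\gamma)n}}+\frac{C(k_\Pi+k_{\Q}+k_\Omega)}{(1-\gamma)n}\Bigg\}.
\]

(b) For every $n$, every $h_0\in(0,\gamma(1-\gamma)]$ and every learner, there is a problem satisfying Assumption~\ref{as:b} with $|\Pi|=|\Q|=|\Omega|=2$, $q^\pi\in\Q$ for all $\pi$, $d_{\pi^*}\le C\mu$ and $\min_{\tau\in\Omega}h^2(\pi^*,\tau)\le h_0$, on which $\Gap(\pi^*,\hpi)\ge h_0/4$ with probability at least $1/4$.
\end{thm}

The hard problems have two actions and rewards in $[0,1-\gamma]$. For rewards in $[0,1]$ and $V_{\max}=1/(1-\gamma)$, the minimax regret is therefore the expression in (a) divided by $1-\gamma$. For fixed $\gamma$, $C$ and $k_\Pi$, part (a) shows that root-$n$ regret is attainable if and only if $k_{\Q}+k_\Omega=O(\sqrt n)$. Part (b) shows that the term $h^2$ in \eqref{eq:main} is sharp up to a constant.

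\subsection{A Case Study with Kernel Weights}

\citet{zhouqu23} take the weights from a ball in a reproducing kernel Hilbert space. Let $\Omega$ consist of the positive parts of the functions in such a ball, and suppose it has sup-norm $\eta$-nets of log-size $\mathcal H(\eta)$. Suppose $d_\pi=\tau_\pi\mu$ with $\tau_\pi\in\Omega$ and $\tau_\pi\ge c\ge0$. The nearest net point $\tau$ has $h^2(\pi,\tau)\le\min\{\eta,\eta^2/c\}$ and $\sigma(\pi,\tau)\le\sigma_\pi+2\eta$. A finite class has pseudo-dimension at most the binary logarithm of its size. Hence Theorem~\ref{thm:pdim}, applied with the net for $\eta\le1$, gives
\[
\Gap(\pi,\hpi)\le\widetilde O\bigg(\sigma_\pi\sqrt{\frac{D_\Pi}{n}}+\frac{C\{D_\Pi+D_{\Q}+\mathcal H(\eta)\}}{n}+\min\Big\{\eta,\frac{\eta^2}{c}\Big\}+\varepsilon\bigg).
\]
For the Gaussian kernel on a bounded Euclidean domain, $\mathcal H(\eta)$ is polylogarithmic in $1/\eta$ \citep{dxzhou02}, so the ball costs $\widetilde O(1/n)$. If $\mathcal H(\eta)=O(\eta^{-p})$, it costs $\widetilde O(n^{-1/(1+p)})$ in general and $\widetilde O(n^{-2/(2+p)})$ when $c>0$.

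\section{Conclusion}\label{sec:con}

We have determined the minimax regret of batch policy selection with realizable values and one realizable density ratio. The value class never affects the root-$n$ term, and only the smaller of the policy and weight classes does.

Our results are statistical. The games are solved by search over the classes, and we make no claim about gradient dynamics. An efficient implementation is one direction for future work. Another is the minimax rate for learners that may return a policy outside $\Pi$, since the lower bounds involving $k_\Pi$ use this restriction.

\appendix

\section{Deterministic Lemmas}

Fix $\pi$ and drop it from $\nabla^\pi$, $\Delta^\pi_q$ and $F^\pi$. Given a tuple, draw $a'\sim\pi(\cdot|s')$ and an independent coin with success probability $\gamma$. For every function $g$, let $g^+=g(s',a')$ on success and $g^+=0$ on failure. Let $\E^+$ average over these draws only. Then $(fg)^+=f^+g^+$ and $\nabla g=\E^+[g-g^+]$. Define
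\[
e(g)=\E^+[(g-g^+)^2].
\]
At each tuple, $\sqrt{e(\cdot)}$ is a seminorm, and
\begin{equation}\label{eq:rules}
(\nabla g)^2\le e(g),\qquad\nabla(g^2)=2g\nabla g-e(g),\qquad\sqrt{e(fg)}\le\|g\|_\infty\sqrt{e(f)}+|f|\sqrt{e(g)}.
\end{equation}
The last inequality follows from $fg-f^+g^+=g^+(f-f^+)+f(g-g^+)$.

\begin{lem}[Energy inequality]\label{lem:energy}
Let $q$ take values in $[0,1]$ and $z$ in $[-1,1]$. Put $u=1+3q-q^2$ and $S(z)=e(z)+z^2\{r+e(q)\}$. At every tuple,
\begin{gather}
S(z)\le2z\nabla(uz)-\nabla(uz^2)+(3-2q)z^2\Delta_q,\label{eq:energy}\\
(z\Delta_q)^2\le2S(z),\qquad e(uz)\le18S(z),\qquad e(uz^2)\le45S(z).\label{eq:dom}
\end{gather}
\end{lem}

\begin{proof}
Expanding both sides shows that
\[
2z\nabla(uz)-\nabla(uz^2)=z^2\nabla u+\E^+[u^+(z-z^+)^2].
\]
Since $u^+\ge1$ on success, the last term is at least $e(z)-(1-\gamma)z^2$. By \eqref{eq:rules},
\[
\nabla u=(1-\gamma)+(3-2q)(r-\Delta_q)+e(q).
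\]
As $(3-2q)r\ge r$, this proves \eqref{eq:energy}.

Next, $\Delta_q^2\le2r^2+2(\nabla q)^2\le2\{r+e(q)\}$. The map $t\mapsto3t-t^2$ vanishes at $0$, is $3$-Lipschitz on $[0,1]$, and takes values in $[0,2]$ there. Hence $e(u-1)\le9e(q)$. Writing $uz=z+z(u-1)$ and $uz^2=(uz)z$, we get from \eqref{eq:rules}
\[
\sqrt{e(uz)}\le3\sqrt{e(z)}+3|z|\sqrt{e(q)},\qquad\sqrt{e(uz^2)}\le6\sqrt{e(z)}+3|z|\sqrt{e(q)}.
\]
Cauchy--Schwarz gives \eqref{eq:dom}.
\end{proof}

The next lemma is the main step. It holds for empirical measures as well as for the population law, and its constants do not depend on $\gamma$.

\begin{lem}[Stability of the score]\label{lem:stab}
Let $M$ be any distribution of tuples. Let $q_1,q_2\in\Q$ and $\tau_1,\tau_2\in\Omega$ satisfy $\B_M(\pi,q_i)\le D$ and $\F_M(\pi,\tau_i)\le D$ for $i=1,2$. Then
\[
|V_M(\pi,q_2,\tau_2)-V_M(\pi,q_1,\tau_1)|\le708D,\qquad\|\tau_2\Delta_{q_2}-\tau_1\Delta_{q_1}\|_M\le354\sqrt{CD}.
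\]
\end{lem}

\begin{proof}
Write $\Delta_i=\Delta_{q_i}$, $F_i=F_{M,\tau_i}$ and $f=q_2-q_1$, so that $\nabla f=\Delta_1-\Delta_2$. By the definition of $\Lambda$, for all $g\in\G$, $t\in(0,1]$ and $i,j\in\{1,2\}$,
\begin{equation}\label{eq:tests}
|M[\tau_jg\Delta_i]|\le tM[\tau_j(g\Delta_i)^2]+D/t,\qquad|F_j(g)|\le tM[\tau_je(g)]+D/t .
\end{equation}
Also $M[\tau_j\nabla g]\ge F_j(g)$ when $g\ge0$. We apply Lemma~\ref{lem:energy} twice, both times with $q=q_1$.

\emph{Step 1: the values.} Take $z=f/u$ and let $S_1=M[\tau_2S(z)]$. By \eqref{eq:energy},
\[
S_1\le2M[\tau_2z\Delta_1]-2M[\tau_2z\Delta_2]-F_2(uz^2)+M[\tau_2(3-2q_1)z^2\Delta_1].
\]
By \eqref{eq:dom}, $(z\Delta_2)^2\le(|z\Delta_1|+|\nabla f|)^2\le32S(z)$ and $\{(3-2q_1)z^2\Delta_1\}^2\le18S(z)$. So \eqref{eq:tests} gives
\[
S_1\le(4+64+45+18)tS_1+6D/t .
\]
With $t=1/262$ we obtain $S_1\le3200D$. Using \eqref{eq:tests} for $f=uz$ with $t=1/240$, and using $\tau_2\le C$, we get
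\[
|F_2(f)|\le18tS_1+D/t\le480D,\qquad\|\tau_2\nabla f\|_M\le\sqrt{18CS_1}\le240\sqrt{CD}.
\]

\emph{Step 2: the weights.} Now take $w=\tau_1+\tau_2$ and $z=(\tau_2-\tau_1)/w$, and let $S_2=M[wS(z)]$. Since $wz=\tau_2-\tau_1$, \eqref{eq:energy} gives
\[
S_2\le2\{F_2(uz)-F_1(uz)\}-F_1(uz^2)-F_2(uz^2)+M[w(3-2q_1)z^2\Delta_1].
\]
By \eqref{eq:dom} and \eqref{eq:tests}, $S_2\le(36+45+18)tS_2+8D/t$. With $t=1/198$ we obtain $S_2\le3200D$. With $t=1/50$, and using $w\le2C$, we get
\[
|M[(\tau_2-\tau_1)\Delta_1]|\le2tS_2+2D/t\le228D,\qquad\|(\tau_2-\tau_1)\Delta_1\|_M\le\sqrt{4CS_2}\le114\sqrt{CD}.
\]

The lemma follows from the identities
\begin{align*}
V_M(\pi,q_2,\tau_2)-V_M(\pi,q_1,\tau_1)&=M[(\tau_2-\tau_1)\Delta_1]-F_2(f),\\
\tau_2\Delta_2-\tau_1\Delta_1&=(\tau_2-\tau_1)\Delta_1-\tau_2\nabla f.\qedhere
\end{align*}
\end{proof}

Let $\Xi(\pi,\tau)$ be defined like the population defect $\F(\pi,\tau)$, but with a supremum over all measurable $g$ with $|g|\le3$.

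\begin{lem}\label{lem:hell}
$\F(\pi,\tau)\le\Xi(\pi,\tau)\le7h^2(\pi,\tau)$.
\end{lem}

\begin{proof}
The first inequality is immediate. Let $\rho$ and $d$ be densities of $\tau\mu$ and $d_\pi$ with respect to a common measure, and put $\xi=\sqrt\rho-\sqrt d$. Then $\rho-d=2\sqrt\rho\,\xi-\xi^2$. For $|t|\le1$ and $|g|\le3$, let $\phi=t\,\E[\nabla g\mid s,a]$, so that $|\phi|\le6$. By \eqref{eq:basic} and Jensen's inequality,
\[
tF_\tau(g)-t^2\E[\tau(\nabla g)^2]\le\int\big(2\sqrt\rho\,\phi\,\xi-\rho\phi^2-\phi\xi^2\big)\le7\int\xi^2.\qedhere
\]
\end{proof}

\begin{lem}[Change of policy]\label{lem:policy}
For $\pi,\tilde\pi\in\Pi$, let $\chi(s)=\int y_{\pi,\tilde\pi}(s,\cdot)^2\,d(\pi+\tilde\pi)(\cdot|s)$ and $\bar\chi=\E_{d_\pi}\chi(s)$. Then $\E_{d_\pi}[(\Delta^{\tilde\pi}-\Delta^\pi)^2]\lesssim\bar\chi$.
\end{lem}

\begin{proof}
The operators $\nabla$ and $e$ still refer to $\pi$. Let $q=q^\pi$, $\tilde q=q^{\tilde\pi}$, $u=u_q$, $z=(\tilde q-q)/u$ and $\zeta=\gamma\{\tilde q(s',\tilde\pi)-\tilde q(s',\pi)\}$. Then
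\[
\Delta^{\tilde\pi}-\Delta^\pi=\zeta-\nabla(uz),
\]
and the left side has conditional mean zero given $(s,a)$. Integrating \eqref{eq:energy} under $d_\pi$ and using \eqref{eq:basic} gives
\[
\bar S:=\E_{d_\pi}S(z)\le2\E_{d_\pi}[z\zeta].
\]

To bound $\zeta$, fix a tuple and evaluate $\pi$, $\tilde\pi$ and $\chi$ at $s'$. Let $\phi=\tilde q(s',\cdot)-\tilde q(s,a)\in[-1,1]$ and $N=\int\phi^2d(\pi+\tilde\pi)\le2$. Cauchy--Schwarz gives $|\zeta|\le\gamma\sqrt{\chi N}$ and $N\le2\int\phi^2d\pi+\sqrt{\chi N}$. The latter implies $N\le4\int\phi^2d\pi+\chi$. Since $\gamma\int\phi^2d\pi\le e(\tilde q)$,
\[
|\zeta|\le2\sqrt{\gamma\chi(s')e(\tilde q)}+\gamma\chi(s'),\qquad\zeta^2\le2\gamma\chi(s').
\]
By \eqref{eq:dom}, $|z|\sqrt{e(\tilde q)}\le|z|\sqrt{e(q)}+\sqrt{e(uz)}\le6\sqrt{S(z)}$. By \eqref{eq:basic}, $\gamma\E_{d_\pi}\chi(s')\le\bar\chi$. Therefore $\bar S\le24\sqrt{\bar\chi\bar S}+2\bar\chi$, so $\bar S\lesssim\bar\chi$. Finally,
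$\E_{d_\pi}[(\zeta-\nabla(uz))^2]\le4\bar\chi+36\bar S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use Bernstein's inequality in the following form. If $|Y|\le K$ and $M$ is the empirical measure of $m$ independent tuples, then with probability at least $1-e^{-x}$,
\[
M[Y]-\E Y\le\|Y\|\sqrt{2x/m}+2Kx/m .
\]
Let $\ell$, $L$ and $\kappa$ be as in \eqref{eq:logs}. Let $\mathcal Z$ consist of all the variables $g\Delta^\pi_q$, $\nabla^\pi g$, $\Delta^\pi_q$, $\Delta^{\tilde\pi}-\Delta^\pi$ and $y_{\pi,\tilde\pi}$, for $g\in\G$, $q\in\Q$ and $\pi,\tilde\pi\in\Pi$. They are bounded by $6$ in absolute value, and $\ln|\mathcal Z|\lesssim L$.

\begin{lem}\label{lem:conc}
Let $M$ be the empirical measure of $m\asymp n$ tuples. With probability at least $1-\delta/4$, the following hold for all $\tau\in\Omega$, $Z\in\mathcal Z$, $\pi\in\Pi$ and $q\in\Q$.
\begin{enumerate}
\item[(i)] $|M[\tau Z]-\E[\tau Z]|\lesssim\sqrt{\kappa\E[\tau Z^2]}+\kappa$.
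\item[(ii)] Each of $\|\tau Z\|_M^2$ and $\|\tau Z\|^2$ is at most twice the other plus $O(C\kappa)$.
\item[(iii)] Each of $\B_M(\pi,q)$ and $\B(\pi,q)$ is at most four times the other plus $O(\kappa)$. The same holds for $\F_M(\pi,\tau)$ and $\F(\pi,\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Bernstein's inequality and a union bound to $\pm\tau Z$, $\pm\tau Z^2$ and $\pm\tau^2Z^2$. Their second moments are at most $C\E[\tau Z^2]$, $36C\E[\tau Z^2]$ and $36C^2\|\tau Z\|^2$. This gives (i) and (ii). It also shows that each of $M[\tau Z^2]$ and $\E[\tau Z^2]$ is at most twice the other plus $O(\kappa)$.

Now let $(x,v)$ and $(x',v')$ be the empirical and population arguments of $\Lambda$ for one test, in either order. We have shown that $|x'-x|\lesssim\sqrt{\kappa v}+\kappa$ and $v'\ge v/2-O(\kappa)$. Hence, for $|t|\le1$,
\[
tx'-t^2v'\le tx-t^2v/4+O(\kappa)\le4\Lambda(x,v)+O(\kappa),
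\]
which proves (iii).
\end{proof}

\begin{prop}\label{prop:core}
Write $\bar\Delta^\pi=\Delta^\pi_{\bar q^\pi}$. Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\[
\Gap(\pi,\hpi)\lesssim R(\pi)+\kappa+\varepsilon,\qquad R(\pi)=\min_{\tau\in\Omega}\big\{\|\tau\bar\Delta^\pi\|\sqrt{\ell/n}+\F(\pi,\tau)\big\}.
\]
\end{prop}

\begin{proof}
Let $\tau^\circ_\pi$ attain $R(\pi)$. This choice does not depend on the data. Assumption~\ref{as:r}, equation \eqref{eq:basic} and the bound $\Lambda(x,v)\le|x|$ give, for all $\tau\in\Omega$,
\[
|\E[\tau\bar\Delta^\pi]|\le\varepsilon,\qquad(1-\gamma)|\bar q^\pi(s^0,\pi)-J(\pi)|\le\varepsilon,\qquad\B(\pi,\bar q^\pi)\le3\varepsilon .
\]
Condition on the first fold. Apply Bernstein's inequality with $x=\ell$ to the $2|\Pi|$ variables $\htau_\pi\bar\Delta^\pi$ and $-\tau_\pi^\circ\bar\Delta^\pi$. With probability at least $1-\delta/2$, for all $\pi$,
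\begin{align}
V_{M_2}(\pi,\bar q^\pi,\htau_\pi)&\le(1-\gamma)J(\pi)+\|\htau_\pi\bar\Delta^\pi\|\sqrt{2\ell/m}+O(\kappa+\varepsilon),\label{eq:up}\\
V_{M_2}(\pi,\bar q^\pi,\tau^\circ_\pi)&\ge(1-\gamma)J(\pi)-\|\tau^\circ_\pi\bar\Delta^\pi\|\sqrt{2\ell/m}-O(\kappa+\varepsilon).\label{eq:down}
\end{align}
Intersect this event with those of Lemma~\ref{lem:conc} for $M_1$ and $M_2$.

\emph{The follower is pessimistic for every policy.} By Lemma~\ref{lem:conc}(ii), the middle term of \eqref{eq:up} is at most $\beta\|\htau_\pi\bar\Delta^\pi\|_{M_2}+O(\kappa)$. By Lemma~\ref{lem:conc}(iii), $\B_{M_2}(\pi,\bar q^\pi)\lesssim\kappa+\varepsilon$. Taking $q=\bar q^\pi$ in the follower's problem gives
\begin{equation}\label{eq:valid}
\underline V(\pi)\le(1-\gamma)J(\pi)+O(\kappa+\varepsilon).
\end{equation}

\emph{The follower is not too pessimistic.} By Lemma~\ref{lem:conc}(iii) for both folds and the definition of $\htau_\pi$,
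\[
\F_{M_2}(\pi,\htau_\pi)\lesssim\F_{M_1}(\pi,\htau_\pi)+\kappa\le\F_{M_1}(\pi,\tau^\circ_\pi)+\kappa\lesssim R(\pi)+\kappa .
\]
So the $M_2$-defects of $\htau_\pi$, $\tau^\circ_\pi$ and $\bar q^\pi$ are all at most some $D_0\lesssim R(\pi)+\kappa+\varepsilon$. For any $q\in\Q$, apply Lemma~\ref{lem:stab} to the pairs $(\bar q^\pi,\tau^\circ_\pi)$ and $(q,\htau_\pi)$ with $D=D_0+\B_{M_2}(\pi,q)$. Since $354\beta\sqrt{CD}\le177D+177C\beta^2$, the follower's objective at $q$ is at least
\[
V_{M_2}(\pi,\bar q^\pi,\tau^\circ_\pi)-\beta\|\tau^\circ_\pi\bar\Delta^\pi\|_{M_2}-885D_0-177C\beta^2+(\lambda-885)\B_{M_2}(\pi,q).
\]
The last term is nonnegative. By \eqref{eq:down} and Lemma~\ref{lem:conc}(ii),
\begin{equation}\label{eq:tight}
\underline V(\pi)\ge(1-\gamma)J(\pi)-O(R(\pi)+\kappa+\varepsilon).
\end{equation}
Now combine \eqref{eq:tight} at $\pi$, the inequality $\underline V(\pi)\le\underline V(\hpi)$, and \eqref{eq:valid} at $\hpi$.
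\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:stab} to the population law, with $\Q$ enlarged by $q^\pi$, to the pairs $(q^\pi,\tau)$ and $(\bar q^\pi,\tau)$. For the enlarged test class, the Bellman defects are still at most $3\varepsilon$ and the flow defect is at most $\Xi(\pi,\tau)$. Thus
\[
\|\tau\bar\Delta^\pi\|\le\sigma(\pi,\tau)+354\sqrt{C\{3\varepsilon+\Xi(\pi,\tau)\}}.
\]
After multiplication by $\sqrt{\ell/n}$, the last term is $O(\kappa+\varepsilon+\Xi(\pi,\tau))$. So Proposition~\ref{prop:core} gives, for all $\pi$ and $\tau$,
\begin{equation}\label{eq:xi}
\Gap(\pi,\hpi)\lesssim\sigma(\pi,\tau)\sqrt{\ell/n}+\Xi(\pi,\tau)+\kappa+\varepsilon .
\end{equation}
Lemma~\ref{lem:hell} yields \eqref{eq:main}. If $d_\pi=\tau\mu$, Lemma~\ref{lem:energy} with $q=q^\pi$ and $z\equiv1$, together with \eqref{eq:basic}, gives
\[
\sigma_\pi^2\le C\,\E_{d_\pi}[(\Delta^\pi)^2]\le2C\,\E_{d_\pi}S(1)\le2C\,\E_{d_\pi}[\nabla u]\le6C(1-\gamma).\qedhere
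\]
\end{proof}

\section{Proof of Theorem~\ref{thm:pdim}}\label{app:pdim}

Here $\ell$ and $L$ are as in the theorem, and $\kappa=CL/n$.

\emph{The nets.} Set aside $m=\lfloor n/3\rfloor$ tuples. For each of them, each of the three states $s^0,s,s'$ and each action, draw an independent uniform threshold in $[0,1]$. Let $\mathcal F$ be one of $\Pi$, $\Q$ and $\Omega/C$, with pseudo-dimension at most $D$. The \emph{pattern} of $f\in\mathcal F$ records which thresholds it exceeds at the corresponding state-action pairs. Keep one representative of each pattern, and write $f_0$ for the representative of $f$. By Sauer's lemma there are at most $(3m|\mathcal A|+1)^D$ representatives. Algorithm~\ref{alg:main} is run on these three finite classes, at level $\delta/2$, with the remaining data.

For $f,\tilde f\in\mathcal F$ and a fresh tuple, let $T(f,\tilde f)$ be the sum of $|f-\tilde f|$ over the three states and all actions. With fresh thresholds, their patterns differ with probability at least
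\[
\E[1-e^{-T(f,\tilde f)}]\ge\tfrac12\E\min\{1,T(f,\tilde f)\}.
\]
These disagreement events have growth function $G(2m)\le(6m|\mathcal A|+1)^{2D}$. We use the $\epsilon$-net theorem \citep{blumer89}: if $m\eta\ge8$, the probability that some event of the family has probability above $\eta$ and contains no sample point is at most $2G(2m)2^{-m\eta/2}$. Hence, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:net}
\E\min\{1,T(f,f_0)\}\lesssim L/n\quad\text{for every $f$ in the three classes.}
\end{equation}
On this event the finite classes satisfy Assumption~\ref{as:r} with $\varepsilon+O(\kappa)$, because each $\bar q^\pi$ may be replaced by its representative. So \eqref{eq:xi} holds for them with conditional probability at least $1-\delta/2$.

\emph{Transfer to the full classes.} Fix $\pi\in\Pi$ and $\tau\in\Omega$, with representatives $\pi_0$ and $\tau_0$, and write $h^2=h^2(\pi,\tau)$. The function $\Lambda$ is $1$-Lipschitz in each argument, and $T(\pi,\pi_0)\le6$. So \eqref{eq:net} and Lemma~\ref{lem:hell} give
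\[
\Xi(\pi_0,\tau_0)\le\Xi(\pi,\tau)+O(\kappa)\lesssim h^2+\kappa .
\]
For $0\le\phi\le K$, each of $\E_{d_\pi}\phi$ and $\E[\tau\phi]$ is at most twice the other plus $2Kh^2$. This follows from $x\le2y+2(\sqrt x-\sqrt y)^2$. Let $\omega(s)=\|\pi(\cdot|s)-\pi_0(\cdot|s)\|_1$. This comparison, with \eqref{eq:basic} and \eqref{eq:net}, gives
\[
\E_{d_\pi}\omega(s)=(1-\gamma)\omega(s^0)+\gamma\E_{d_\pi}\omega(s')\lesssim\kappa+h^2 .
\]
By the performance difference identity,
\[
\Gap(\pi,\pi_0)=\E_{d_\pi}[q^{\pi_0}(s,\pi)-q^{\pi_0}(s,\pi_0)]\lesssim\kappa+h^2 .
\]
In Lemma~\ref{lem:policy} with $\tilde\pi=\pi_0$ we have $\chi\le\omega$. That lemma and the comparison give $\E[\tau(\Delta^{\pi_0}-\Delta^\pi)^2]\lesssim\kappa+h^2$. Also $\|\tau-\tau_0\|^2\le C\E|\tau-\tau_0|\lesssim C\kappa$. Therefore
\[
\sigma(\pi_0,\tau_0)\le\sigma(\pi,\tau)+O\big(\sqrt{C(\kappa+h^2)}\big).
\]
Insert these bounds in \eqref{eq:xi} for $(\pi_0,\tau_0)$, add $\Gap(\pi,\pi_0)$, and use $\sqrt{C(\kappa+h^2)\ell/n}\le\kappa+h^2$. \qed

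\section{Proof of Theorem~\ref{thm:screen}}

Work on the event of Lemma~\ref{lem:conc} for $M_0$. Let $\chi_\pi$ and $\bar\chi_\pi=\E_{d_{\pi^*}}\chi_\pi$ be the quantities of Lemma~\ref{lem:policy} for the pair $(\pi^*,\pi)$. At each state, $y=y_{\pi,\pi^*}$ has integral $0$ against $\pi^*+\pi$ and integral $\chi_\pi$ against $\pi^*-\pi$. Since $\tau\mu=d_{\pi^*}$, we get $\E[\tau y]=\bar\chi_\pi/2$ and $\E[\tau y^2]\le\bar\chi_\pi$. By Lemma~\ref{lem:conc}(i),
\[
M_0[\tau y_{\pi,\pi^*}]=-M_0[\tau y_{\pi^*,\pi}]\ge\bar\chi_\pi/4-O(\kappa).
\]
Also $\F(\pi^*,\tau)=0$, so $\F_{M_0}(\pi^*,\tau)\lesssim\kappa$. Hence $\pi^*\in\Pi_\tau$ when $c_0$ is large enough. The same display shows that every $\pi\in\Pi_\tau$ has $\bar\chi_\pi\lesssim\kappa$. For such $\pi$, Lemmas~\ref{lem:policy} and~\ref{lem:conc}(i) give
\begin{equation}\label{eq:close}
\E[\tau(\Delta^\pi-\Delta^{\pi^*})^2]\lesssim\kappa,\qquad|M_0[\tau(\Delta^\pi-\Delta^{\pi^*})]|\lesssim\kappa .
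\end{equation}

For $\pi\in\Pi_\tau$, both $\F_{M_0}(\pi,\tau)$ and $\B_{M_0}(\pi,q^\pi)$ are $O(\kappa)$. Therefore
\[
\min_{q\in\Q}\{V_{M_0}(\pi,q,\tau)+\lambda\B_{M_0}(\pi,q)\}=(1-\gamma)J(\pi)+M_0[\tau\Delta^\pi]+O(\kappa).
\]
The upper bound comes from taking $q=q^\pi$. The lower bound comes from Lemma~\ref{lem:stab} and $\lambda\ge708$. By \eqref{eq:close}, the noise term $M_0[\tau\Delta^\pi]$ is the same for all $\pi\in\Pi_\tau$ up to $O(\kappa)$. So $\Gap(\pi^*,\pi_\tau)\lesssim\kappa$.

Moreover, $\F(\pi_\tau,\tau)\lesssim\kappa$ by Lemma~\ref{lem:conc}(iii), and $\sigma(\pi_\tau,\tau)\le\sigma_{\pi^*}+O(\sqrt{C\kappa})$ by \eqref{eq:close}. Condition on $M_0$ and apply Proposition~\ref{prop:core} to the screened class, which has at most $|\Omega|$ members. With probability at least $1-\delta/2$,
\[
\Gap(\pi_\tau,\hpi)\lesssim\sigma_{\pi^*}\sqrt{\ln(4|\Omega|/\delta)/n}+\kappa .
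\]
Adding the two gaps completes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

The upper bound in (a) follows from $J\in[0,1]$, from Theorem~\ref{thm:main} or Theorem~\ref{thm:screen} with $\delta=0.1$, and from $\sigma_{\pi^*}^2\le6C(1-\gamma)$. For the lower bound we construct one family for each term.

\paragraph{Common structure.}
Let $\alpha=(1-\gamma)/C\le1/12$. The actions are $0$ and $1$. At a state with no decision, both actions have the same effect, and $\mu$ and all policies use action $0$. There are absorbing states $\oplus$ and $\ominus$ with rewards $1-\gamma$ and $0$, hence with values $1$ and $0$. All other rewards are zero unless stated. A \emph{block} is a copy of the set $\{(i,j)\in\mathbb F_2^k\times\mathbb F_2\}$. For $b\in\mathbb F_2^k$, let $H_b=\{(i,j):j=\langle b,i\rangle\}$.

In each family $\mu$ gives total mass at most $6\alpha\le1/2$ to $s^0$ and the blocks. The rest is split equally between $\oplus$ and $\ominus$, where every density ratio is then at most $4\le C$. We let $\Q$ consist of the functions $q^\pi$, $\pi\in\Pi$, that occur in the family. We let $\Omega$ consist of the ratios of the comparators. A tuple is \emph{informative} if $s$ or $s'$ lies in a block. The unknown parameters have a uniform prior.

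\paragraph{Family I: the root-$n$ term.}
Let $k=\min\{k_\Pi,k_\Omega\}$ and $\eta=\min\{1/2,\sqrt{k/(60n\alpha)}\}$. The parameter is $b$. There is no decision at $s^0$. The next state has the law $\nu_b$ under which $i$ is uniform and, independently of $i$, $j=\langle b,i\rangle$ with probability $1/2+\eta$. At $(i,j)$, action $j$ leads to $\oplus$ and the other action leads to $\ominus$. Let $\Pi=\{\pi_{b'}:b'\in\mathbb F_2^k\}$ with $\pi_{b'}(i,j)=\langle b',i\rangle$, and let $\pi^*=\pi_b$. Then
\[
J(\pi_{b'})=\gamma^2\big(1/2+\eta\,\mathbf 1\{b'=b\}\big).
\]
Away from $s^0$, the function $q^{\pi_{b'}}$ depends on neither $b$ nor $b'$, so $|\Q|=2$. Let $\mu$ give mass $\alpha$ to $s^0$ and mass $\alpha\nu_b(i,j)$ to each action at $(i,j)$. The ratio of $\pi_b$ is $C$ at $s^0$ and $\gamma C\,\mathbf 1\{a=\langle b,i\rangle\}$ on the block, so $|\Omega|\le2^k$.

A tuple is informative with probability $3\alpha$. The Kullback--Leibler divergence of its law from the law with $\eta=0$ is therefore at most $3\alpha\cdot4\eta^2$. So the mutual information between $b$ and the data is at most $12n\alpha\eta^2\le k/5$. By Fano's inequality, $\hpi\ne\pi_b$ with probability at least $1-(k/5+\ln2)/(k\ln2)>1/3$. The loss is then $\gamma^2\eta$.

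\paragraph{Setup for the $1/n$ terms.}
In Families II, III and IV, take $k=k_\Pi-1$, $k_{\Q}-1$ and $k_\Omega-1$ respectively, and let
\[
p=\min\{1,(k-2)/(24n\alpha)\}.
\]
From $s^0$ the process enters a block with probability $p$ and moves to $\ominus$ otherwise. In each family a tuple will be informative with probability at most $6\alpha p$. Call the following the \emph{skeleton} of the data: the uninformative tuples, and for each informative tuple its index $i$ and its origin, which is either a pair $(s^0,a)$ or a block. The skeleton will be independent of the parameters, with independent uniform indices.

Let $\mathcal E$ be the event that at most $k-2$ tuples are informative and that their indices are linearly independent. By Markov's inequality, the first condition fails with probability at most $1/4$. At most $k-2$ uniform vectors are linearly dependent with probability at most $2^{k-2}2^{-k}$. Hence $\mathcal E$ has probability at least $1/2$. Given a skeleton in $\mathcal E$, the bits $\langle b,i\rangle$ at the observed indices are independent and uniform.

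\paragraph{Family II: the policy class.}
The block and the policies are those of Family I, and the block is entered uniformly on $H_b$. Then $J(\pi_{b'})=\gamma^2p(1+\mathbf 1\{b'=b\})/2$, and $|\Q|=2$. Let $\mu$ give mass $\alpha$ to $s^0$ and spread mass $\alpha p$ uniformly over the pairs $((i,j),j)$ with $(i,j)\in H_b$. As the ratio of $\pi^*=\pi_b$ we may take $C$ at $s^0$ and $\gamma C$ on the whole block, so $|\Omega|=1$.

On $\mathcal E$, the posterior of $b$ is uniform on the solutions of at most $k-2$ linear equations, and there are at least four solutions. Thus $\hpi\ne\pi_b$ with probability at least $3/8$. The loss is then $\gamma^2p/2$.

\paragraph{Family III: the value class.}
The parameters are $\theta\in\{0,1\}$ and $b$. The only decision is at $s^0$, the class $\Pi$ consists of the two deterministic choices, and $\pi^*$ plays $\theta$. Action $\theta$ enters the block uniformly on $H_b$. The other action enters it uniformly on the complement. States of $H_b$ move to $\oplus$, and the other states of the block move to $\ominus$. So $|\Q|\le2^{k+1}$. Let $\mu$ give mass $\alpha$ to each $(s^0,a)$ and spread mass $\alpha p$ uniformly over $H_b$. As the ratio we may take $C\,\mathbf 1\{a=\theta\}$ at $s^0$ and $\gamma C$ on the block, so $|\Omega|=2$.

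Beyond the skeleton, each informative tuple shows one bit $j$, which equals $\langle b,i\rangle$ or its complement. On $\mathcal E$ these bits are independent and uniform for either value of $\theta$. So $\hpi\ne\pi^*$ with probability at least $1/4$. The loss is then $\gamma^2p$.

\paragraph{Family IV: the weight class.}
The parameters, $\Pi$ and $\pi^*$ are as in Family III. There are two blocks $X_0,X_1$ and two more absorbing states $o_0,o_1$, to which $\mu$ gives no mass. The reward is $1-\gamma$ at $o_\theta$ and $0$ at $o_{1-\theta}$. Action $\theta$ enters $X_\theta$ uniformly on $H_b$, and action $1-\theta$ enters $X_{1-\theta}$ uniformly. In $X_\theta$, states of $H_b$ move to $\oplus$ and the others move to $o_\theta$. In $X_{1-\theta}$, every state moves to $\oplus$ or to $o_{1-\theta}$ with equal probability.

The value is $\gamma$ throughout $X_\theta$ and $\gamma/2$ throughout $X_{1-\theta}$. It does not depend on $b$, so $|\Q|=2$. Let $\mu$ give mass $\alpha$ to each $(s^0,a)$ and spread mass $2\alpha p$ uniformly over each block. The ratio is $C\,\mathbf 1\{a=\theta\}$ at $s^0$, it is $\gamma C\,\mathbf 1_{H_b}$ on $X_\theta$, and it is zero on $X_{1-\theta}$. So $|\Omega|\le2^{k+1}$.

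Beyond the skeleton, an informative tuple from $s^0$ shows a bit $j$, which is $\langle b,i\rangle$ or a fresh fair bit. A tuple from $X_a$ shows a fresh fair bit $j$ and a choice between $\oplus$ and $o_a$. That choice is determined by $j+\langle b,i\rangle$ if $a=\theta$ and by a fresh fair bit otherwise. On $\mathcal E$, all the displayed bits are independent and uniform for either value of $\theta$. So $\hpi\ne\pi^*$ with probability at least $1/4$. The loss is then $\gamma^2p/2$.

\paragraph{Completion of the proof.}
In each family, every learner has an instance on which it incurs the stated loss with probability above $0.1$. We have $\gamma^2\ge1/4$, and $k-2\ge(k+1)/4$ for $k\ge3$. The largest of the four losses is therefore at least a constant multiple of the expression in (a).

For (b), use Family IV with $p=h_0/\{\gamma(1-\gamma)\}$ and with $k$ so large that $24n\alpha p\le k-2$. Replace $\Omega$ by the two functions, one for each $\theta$, that equal the ratio outside the blocks and vanish on them. For the correct $\theta$, $h^2(\pi^*,\tau)=d_{\pi^*}(X_\theta)=h_0$. The data are unchanged, so on some member of the family, with probability at least $1/4$,
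\[
\Gap(\pi^*,\hpi)=(1-\gamma)\gamma^2p/2=\gamma h_0/2\ge h_0/4 .
\]
This proves (b). \qed

\end{document}
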